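# On the Forecast Horizon of Non-Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molavi and Jadbabaie showed that agents who average their Bayesian posteriors with their neighbors' beliefs eventually forecast any fixed number of future signals correctly. We ask how far ahead the agents can forecast after $t$ periods when the state is a continuous parameter. For an agent with nonzero Fisher information there are exactly two answers, $t$ and $\sqrt t$, and a linear-algebraic criterion decides between them. If the agents know nothing in advance about the signal distributions, two agents who observe a common random event have horizon $\sqrt t$ on every strongly connected network, although each would have horizon $t$ alone. These results follow from a limit theorem that holds in every dimension and for every dependence among the agents' signals. Beliefs contract at rate $t^{-1/2}$ in some directions and $t^{-1/4}$ in the others. Their limiting shape is the exponential of a random quartic polynomial, whose law we identify.

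## 1. Introduction

A forecast that is adequate for tomorrow may be useless for the next decade. An insurer who is slightly unsure of the frequency of claims can price a short contract accurately. Over a long contract, the same doubt outweighs the randomness of the claims themselves. A Bayesian who has observed $t$ periods can predict the joint distribution of the next $k$ periods as long as $k$ is small compared with $t$. We call this scale his *horizon*.

We study the horizon of agents who follow the rule of Jadbabaie, Sandroni, and Tahbaz-Salehi [2]. Each agent applies Bayes' rule to his own signal and mixes the result with the beliefs of his neighbors. For finitely many states, Molavi and Jadbabaie [1] proved that correct one-step forecasts extend to correct $k$-step forecasts for every fixed $k$. Their argument permits arbitrary dependence among the agents' signals. It is natural to ask how fast $k$ may grow with $t$, and whether the dependence is still harmless. With finitely many states, beliefs concentrate on the truth and there is no limit on $k$, so we let the state range over a continuum.

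We show that the horizon is either $t$ or $\sqrt t$. The deciding object is the covariance matrix $V$ of a weighted sum of the agents' scores. An agent has the short horizon exactly when his signal carries Fisher information about a direction in the kernel of $V$. In such a direction the agents' reactions to their signals cancel when beliefs are averaged. The reactions leave a short-lived disagreement, however, which prevents the next signals from cancelling exactly. We prove that this second-order effect never vanishes, which is why there is no third horizon.

The short horizon needs no special choice of weights. It can be caused by a single public signal that the agents do not know to be public. It is also not apparent from one-step forecasts, whose cumulative squared error is $O(\log t)$ in expectation in all cases.

Earlier rates for linear averaging concern finitely many states, where learning is exponential. Bounds on the exponent appear in [4, 5]. The exponent is related to a product of random matrices in [5], and is identified with its Lyapunov exponent, for a variant of the rule, in [6]. Forecasts of fixed length on random networks are studied in [7]. For a continuum of states, Wu and Uribe [8] prove Gaussian limit theorems for geometric averaging, where beliefs have an explicit product form. The rate $t^{-1/4}$ is familiar from models with singular Fisher information [9]. Here the agents' total Fisher information is nonsingular, and the update itself creates the singularity.

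## 2. The Model

The set of states $\Theta\subset\mathbb R^d$ is compact and convex. The true state $\theta^*$ is an interior point, and we take $\theta^*=0$. There are $n\ge2$ agents. In period $t$, agent $i$ observes a signal $\omega_{i,t}$ in a finite set $S_i$. The profiles $\omega_t=(\omega_{1,t},\dots,\omega_{n,t})$ are independent over time, with law $\ell(\cdot|\theta^*)$. The $i$th marginal of $\ell(\cdot|\theta)$ is $\ell_i(\cdot|\theta)$. Dependence within a profile is unrestricted.

The network is a stochastic matrix $A=(a_{ij})$. The belief $\mu_{i,t}$ of agent $i$ is a density on $\Theta$, updated by
$$
\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(\omega_{i,t+1}|\theta)}{m_{i,t}(\omega_{i,t+1})}+\sum_{j\ne i}a_{ij}\,\mu_{j,t}(\theta). \tag{1}
$$
The denominator is the case $k=1$ of the $k$-step forecast
$$
m_{i,t}(s_1,\dots,s_k)=\int_\Theta \ell_i(s_1|\theta)\cdots\ell_i(s_k|\theta)\,\mu_{i,t}(\theta)\,d\theta .
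$$

For the proofs we extend the signal sequence to all $t\in\mathbb Z$. The agents never see the signals with $t\le0$. We write $\mathbb E_t$ for expectation given the signals up to time $t$, and $\|\cdot\|_m$ for the $C^m$ norm on $\Theta$. Positive constants $c,C$, and the constants in $O(\cdot)$, are deterministic. We write $U_t=\tilde O(t^a)$ if, almost surely, $t^{-a-\epsilon}U_t\to0$ for every $\epsilon>0$.

## 3. Asymptotic Forecasting

Let $D_{i,t}(k)\in[0,1]$ be the total variation distance between agent $i$'s $k$-step forecast at time $t$ and the true law of his next $k$ signals. Our starting point is the following result.

**Theorem 1 (Molavi and Jadbabaie [1]).** *Suppose instead that $\Theta$ is finite. If the network is strongly connected, all $a_{ii}$ are positive, and some prior charges $\theta^*$, then $D_{i,t}(k)\to0$ almost surely for every $i$ and every fixed $k$.*

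We want to let $k$ grow with $t$.

**Definition 1.** Agent $i$ has *horizon* $N_t$ if the following holds for every deterministic sequence $k_t$. The error $D_{i,t}(k_t)$ tends to $0$ in probability if and only if $k_t/N_t\to0$, and it tends to $1$ in probability if $k_t/N_t\to\infty$.

Two assumptions are in force from now on.

**Assumption 1.**

(a) The matrix $A$ is irreducible.

(b) Every $a_{ii}$ is positive.

(c) The functions $\mu_{i,0}$ and $\ell_i(s|\cdot)$ are smooth and strictly positive on $\Theta$.

Let $g_i(s)=\nabla\log\ell_i(s|\theta)|_{\theta=0}$ be the score of agent $i$. Put $g_{i,t}=g_i(\omega_{i,t})$, and let $I_i=\mathbb E\,g_{i,t}g_{i,t}^\top$ be his Fisher information.

**Assumption 2 (Distinguishability).** For each $\theta\neq0$ some agent has $\ell_i(\cdot|\theta)\ne\ell_i(\cdot|0)$. Moreover, $\sum_iI_i$ is positive definite.

Let $v$ be the stationary distribution of $A$, and put $w_i=v_ia_{ii}$. Since $A$ is irreducible and $n\geq 2$, we have $\bar w=\sum_iw_i<1$. Define
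$$
J=\sum_iw_iI_i,\qquad V=\operatorname{Cov}\Big(\sum_iw_ig_{i,t}\Big).
$$
The matrix $J$ is positive definite, but $V$ need not be. Choose linear coordinates $\theta=(\theta_F,\theta_S)$ in which $\ker V=\{\theta_F=0\}$. We call the two blocks *fast* and *slow*. Either may be empty. Split the scores as $g_i=(g_i^F,g_i^S)$, and let $J_S$ be the slow diagonal block of $J$. Then
$$
\sum_iw_i\,g^S_{i,t}=0\quad\text{almost surely.} \tag{2}
$$

**Example 1.** Take two agents, all $a_{ij}=1/2$, and $\Theta=[-\frac12,\frac12]^2$. In each period one uniform variable on $[0,1]$ is drawn. Agent $i$ observes $+1$ if it is below $(1+\theta_i)/2$, and $-1$ otherwise. Under $\theta^*=0$ both agents see the same fair coin $\sigma_t$. Their scores are $(\sigma_t,0)$ and $(0,\sigma_t)$, so $V$ has rank one. We may take $\theta_F=(\theta_1+\theta_2)/2$ and $\theta_S=(\theta_1-\theta_2)/2$. Alone, each agent would be a Bayesian with horizon $t$. We will see that together they have horizon $\sqrt t$.

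We use two standard facts about martingales, besides Azuma's inequality.

**Theorem 2.** *Let $M_t$ be a vector martingale with $M_0=0$ and bounded increments.*

*(a) If $\sum_{\tau<t}\mathbb E_\tau|M_{\tau+1}-M_\tau|^2=\tilde O(t^{2a})$ with $a\ge0$, then $M_t=\tilde O(t^a)$.*

*(b) If the increments are stationary and ergodic with covariance $K$, then the linearly interpolated process $(t^{-1/2}M_{ut})_{0\le u\le1}$ converges in law to a Brownian motion with covariance $K$.*

Part (a) follows from Kronecker's lemma and the convergence of martingales with summable conditional variances [12, Chapter 2]. Part (b) follows from [13, Theorem 7.1.4] and the ergodic theorem.

The first lemma says that ratios between the agents' beliefs forget the past. It is of the same kind as the forgetting results for hidden Markov filters [10].

**Lemma 1.** *Let $x_0,\psi_1,\psi_2,\dots$ be maps $\Theta\to\mathbb R^n$ with $C^4$ norms at most $R$. Define*
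$$
e^{x_{i,t}}=a_{ii}e^{x_{i,t-1}+\psi_{i,t}}+\sum_{j\ne i}a_{ij}e^{x_{j,t-1}},\qquad \nu_{i,t}=\frac{e^{x_{i,t}}}{\sum_jv_je^{x_{j,t}}}.
$$
*There are $C$ and $\gamma<1$, depending only on $A$, $R$ and $d$, such that $\|\log\nu_t\|_4\le C$ and any two such systems satisfy*
$$
\|\nu_t-\nu_t'\|_4\le C\gamma^t+C\sum_{\tau=1}^t\gamma^{t-\tau}\|\psi_\tau-\psi'_\tau\|_4 .
$$

**Proof.** Each step multiplies $e^{x}$ by a matrix lying entrywise between $e^{-R}A$ and $e^RA$. Since $A^n$ is positive, the oscillation $\max_ix_{i,t}-\min_ix_{i,t}$ stays bounded. The recursion commutes with adding multiples of $\mathbf 1$. We therefore regard it as a smooth recursion on $\mathbb R^n/\mathbb R\mathbf 1$, normed by oscillation, where its orbits stay in a fixed compact set.

The Jacobian $Q_t=\partial x_t/\partial x_{t-1}$ is a stochastic matrix with $Q_t\ge cA$. So each $Q_t$ is nonexpansive, and a product of $n$ of them contracts by a fixed factor. Any solution of $p_t=Q_tp_{t-1}+e_t$ thus satisfies
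$$
|p_t|\le C\gamma^t|p_0|+C\sum_{\tau=1}^t\gamma^{t-\tau}|e_\tau|.
$$
Each $\theta$-derivative of $x_t$ solves such a recursion, with $e_t$ bounded in terms of $R$ and the derivatives of lower order. Induction on the order gives the first claim.

For the second claim, interpolate linearly between the two sets of data with a parameter $b\in[0,1]$. For $0\le j\le4$, the derivative $\partial_b\partial_\theta^jx_t$ solves a recursion of the same form, with
$$
|e_t|\le C\|\psi_t-\psi'_t\|_4+C\sum_{l<j}|\partial_b\partial^l_\theta x_{t-1}|.
$$
Use induction on $j$, increasing $\gamma<1$ slightly at each stage, and integrate over $b$. The claim follows because $\nu_t$ is a smooth function on the quotient. ∎

We now introduce the average belief, the belief ratios, the likelihood ratios, and the relative forecast errors:
$$
f_t=\sum_iv_i\mu_{i,t},\qquad \nu_{i,t}=\frac{\mu_{i,t}}{f_t},\qquad r_{i,t}(\theta)=\frac{\ell_i(\omega_{i,t}|\theta)}{\ell_i(\omega_{i,t}|0)},\qquad \eta_{i,t+1}=\frac{m_{i,t}(\omega_{i,t+1})}{\ell_i(\omega_{i,t+1}|0)}-1 .
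$$
Note that $\mathbb E_t\,r_{i,t+1}=1$ and $\mathbb E_t\,\eta_{i,t+1}=0$. Averaging (1) gives
$$
f_{t+1}=f_t\,(1+\xi_{t+1}),\qquad \xi_{t+1}=\sum_iw_i\nu_{i,t}\Big(\frac{r_{i,t+1}}{1+\eta_{i,t+1}}-1\Big). \tag{3}
$$
Lemma 1 applies to $\nu_t$ with $\psi_{i,t}=\log r_{i,t}-\log(1+\eta_{i,t})$.

As in [5], we compare (1) with the linear system in which the forecasts are exact, that is, $\psi_{i,t}=\log r_{i,t}$. Start this system from $x=0$ at a time tending to $-\infty$. By Lemma 1 its ratios converge in $C^4$ to a stationary adapted process $\nu^*_t$. This process satisfies $\nu_t^*(0)=\mathbf 1$ and
$$
(1+\xi^*_{t+1})\,\nu^*_{i,t+1}=(A\nu^*_t)_i+a_{ii}\nu^*_{i,t}(r_{i,t+1}-1),\qquad \xi^*_{t+1}=\sum_iw_i\nu^*_{i,t}(r_{i,t+1}-1). \tag{4}
$$
Both $\log(1+\xi_t)$ and $\log(1+\xi^*_t)$ are bounded in $C^4$. Put
$$
\delta_t=\max_{i,s}|m_{i,t}(s)-\ell_i(s|0)|,\qquad \Delta_t=\gamma^t+\sum_{\tau=0}^t\gamma^{t-\tau}\delta_\tau .
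$$
Lemma 1 gives
$$
\|\nu_t-\nu^*_t\|_4+\|\xi_{t+1}-\xi^*_{t+1}\|_4\le C\Delta_t. \tag{5}
$$

Call a bounded sequence $G_t=G(\omega_t,\omega_{t-1},\dots)$ *fading* if altering the signals up to time $t-j$ changes $G_t$ by $O(\gamma^j)$. By Lemma 1, the processes $\nu_t^*$ and $\xi^*_t$ and their derivatives up to order four are fading, uniformly in $\theta$. For a fading sequence, $U_t=\sum_{j\ge0}\mathbb E_t(G_{t+j}-\mathbb EG_0)$ is bounded. This gives Gordin's decomposition [11] into a telescoping term and a martingale difference:
$$
G_t-\mathbb EG_0=(U_t-U_{t+1})+(U_{t+1}-\mathbb E_tU_{t+1}). \tag{6}
$$

The next lemma adapts the submartingale argument of [2, 3] to densities. It shows that one-step forecasts are good whatever $V$ is.

**Lemma 2.** *For $t\geq 2$ we have $\mathbb E\sum_{\tau<t}\delta_\tau^2\le C\log t$. Consequently $\sum_{\tau<t}\Delta_\tau^2=\tilde O(1)$.*

**Proof.** We have $\sum_iw_i\nu_{i,t}\le\sum_iv_i\nu_{i,t}=1$. Concavity of the logarithm therefore gives
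$$
\log(1+\xi_{t+1}(0))\ge-\sum_iw_i\nu_{i,t}(0)\log(1+\eta_{i,t+1}).
$$
By Pinsker's inequality and $\nu_{i,t}\ge c$, the conditional mean of the right side is at least $c\delta_t^2$. On the other hand, $\log f_t$ is $Ct$-Lipschitz by (3), and $\int f_t=1$. Hence
$$
f_t(0)\le Ct^d. \tag{7}
$$
Summing over time proves the first claim. Markov's inequality and the Borel–Cantelli lemma along $t=2^j$ give $\sum_{\tau<t}\delta_\tau^2=\tilde O(1)$. Convolution with $(\gamma^j)$ is bounded on $\ell^2$, so the second claim follows. ∎

We expand functions of $\theta$ with slow coordinates counted as first order and fast coordinates as second order. Put
$$
\rho(\theta)=|\theta_F|^{1/2}+|\theta_S|,\qquad T(\theta)=(\theta_F,\ \theta_S\theta_S^\top).
$$
We view $T(\theta)$ as a vector in the Euclidean space $\mathcal E$ of pairs consisting of a vector and a symmetric matrix. Taylor's formula reads
$$
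G(\theta)=G(0)+\mathsf a(G)\cdot\theta_S+\mathsf x(G)\cdot T(\theta)+O(\|G\|_3\,\rho^3),
$$
where $\mathsf a(G)=\nabla_SG(0)$ and $\mathsf x(G)=(\nabla_FG(0),\frac12\nabla_S^2G(0))$.

The disagreement described in the introduction is $u_{i,t}=\mathsf a(\nu^*_{i,t})$. By (2) and (4),
$$
u_{i,t+1}=\sum_ja_{ij}u_{j,t}+a_{ii}g^S_{i,t+1}.
$$
Since $u_t$ is bounded and $\sum_iv_iu_{i,t}=0$, iteration gives
$$
u_{i,t}=\sum_{l\ge0}\sum_j(A^l)_{ij}\,a_{jj}\,g^S_{j,t-l}.
$$
Write $\operatorname{sym}$ for the symmetric part of a matrix, and define
$$
h_{i,t+1}=\mathsf x(r_{i,t+1})+\big(0,\ \operatorname{sym}(u_{i,t}\,g_{i,t+1}^{S\,\top})\big),\qquad \zeta_t=\sum_iw_ih_{i,t},\qquad K=\mathbb E\,\zeta_t\zeta_t^\top.
$$
The $\zeta_t$ are bounded, stationary, ergodic martingale differences. Multiplying Taylor expansions and using (2), we get
$$
\nu^*_{i,t}(r_{i,t+1}-1)=g^S_{i,t+1}\cdot\theta_S+h_{i,t+1}\cdot T+O(\rho^3),\qquad \xi^*_{t+1}=\zeta_{t+1}\cdot T+O(\rho^3). \tag{8}
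$$

Let $\lambda(\theta)=\mathbb E\log(1+\xi_t^*(\theta))$ be the Lyapunov exponent of the linear system. The next lemma is the reason that there are only two horizons. In the spirit of the revealing sequences of [1], it examines a particular sequence of signals: the same profile observed twice in a row.

**Lemma 3.** *For all $z\in\mathbb R^d$ we have $T(z)^\top KT(z)\ge c\rho(z)^4$. On $\Theta$,*
$$
\lambda=-\tfrac12T^\top KT+O(\rho^5)\qquad\text{and}\qquad\lambda\le-c\rho^4 .
$$

**Proof.** Suppose that $\zeta_{t+1}\cdot T(z)=0$ almost surely. For each profile $s$ of positive probability,
$$
0=\mathbb E[\zeta_{t+1}\cdot T(z)\mid\omega_t=\omega_{t+1}=s]-\mathbb E[\zeta_{t+1}\cdot T(z)\mid\omega_{t+1}=s]=\sum_iw_ia_{ii}\big(g_i^S(s_i)\cdot z_S\big)^2 .
$$
Thus $z_S^\top J_Sz_S=0$, so $z_S=0$. Then $z^\top Vz=0$, so $z_F=0$. The first claim follows by homogeneity under $z\mapsto(b^2z_F,bz_S)$.

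The expansion of $\lambda$ follows from (8) and $\mathbb E\xi_t^*=0$. It gives $\lambda\le-c\rho^4$ near $0$. By compactness, it remains to show that $\lambda(\theta)<0$ for $\theta\ne0$.

By Jensen's inequality $\lambda(\theta)\le0$, with equality only if $\xi^*_t(\theta)=0$ almost surely for every $t$. In that case (4) gives
$$
0=\xi^*_{t+2}=\sum_iw_i(r_{i,t+2}-1)(A\nu_t^*)_i+\sum_iw_ia_{ii}\nu^*_{i,t}(r_{i,t+2}-1)(r_{i,t+1}-1).
$$
Averaging over $\omega_{t+1}$ shows that the first sum vanishes, so the second does too. On the event $\omega_{t+1}=\omega_{t+2}=s$, the second sum is a positive combination of squares. Every signal of every agent occurs in some profile of positive probability. Hence $\ell_i(\cdot|\theta)=\ell_i(\cdot|0)$ for all $i$, and $\theta=0$. ∎

We can now define the limiting shapes. For $y\in\mathcal E$ and a slow vector $\beta$, let $q_{y,\beta}$ be the probability density on $\mathbb R^d$ given by
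$$
q_{y,\beta}(z)=\frac1{Z(y,\beta)}\exp\Big(\beta\cdot z_S+y\cdot T(z)-\tfrac12T(z)^\top KT(z)\Big).
$$
Write $q_y=q_{y,0}$, $Z(y)=Z(y,0)$ and $\phi(y)=\int Tq_y=\nabla\log Z(y)$. As the gradient of a convex function, $\phi$ is monotone: $(y-y')\cdot(\phi(y)-\phi(y'))\ge0$.

**Lemma 4.** *Uniformly in $|\beta|\le1$, the quantity $1/Z(y,\beta)$ and each moment of $q_{y,\beta}$ are bounded by polynomials in $|y|$. So are $\phi$ and its Jacobian. For a slow unit vector $e$ and $0\le b\le1$,*
$$
\int (e\cdot z_S)\,q_{y,be}\ge c\,b\,(1+|y|)^{-C}.
$$

**Proof.** The exponent is bounded below where $\rho\le(1+|y|)^{-1}$, so $Z\ge c(1+|y|)^{-2d}$. By Lemma 3, the exponent is at most $-c\rho^4$ where $\rho\ge C(1+|y|)$. These two facts bound the moments, and with them $\phi$ and its Jacobian, which is the covariance of $T$.

The last integral vanishes at $b=0$ by the symmetry $z_S\mapsto-z_S$. Its derivative in $b$ is the variance of $e\cdot z_S$. By integration by parts and the Cauchy–Schwarz inequality, this variance is at least the reciprocal of $\int(\partial_e\log q_{y,be})^2q_{y,be}$. That integral is polynomially bounded in $|y|$. ∎

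Let
$$
\alpha_t=\mathsf a(\log f_t),\qquad X_t=\mathsf x(\log f_t),\qquad Y_t=X_t/\sqrt t .
$$
Let $f_t^\beta$ be the density on $\Theta$ proportional to $f_t(\theta)\exp((t^{1/4}\beta-\alpha_t)\cdot\theta_S)$. Thus $f_t=f_t^\beta$ for $\beta=t^{-1/4}\alpha_t$. A hat on a density at time $t$ denotes the corresponding density of
$$
z=(t^{1/2}\theta_F,\ t^{1/4}\theta_S).
$$
Under this scaling, $\rho(z)=t^{1/4}\rho(\theta)$ and $T(z)=t^{1/2}T(\theta)$.

**Lemma 5.** *We have $Y_t=\tilde O(1)$. For each $j\ge0$,*
$$
\int\rho^jf_t=\tilde O(t^{-j/6}),\qquad \sup_{|\beta|\le1}\int(1+\rho^j)\,\big|\hat f_t^\beta-q_{Y_t,\beta}\big|=\tilde O(t^{-1/4}).
$$

**Proof.** Put $R_t=\log f_t-t\lambda$. We first show that
$$
\|R_t\|_3=\tilde O(t^{1/2}). \tag{9}
$$
By (3) and (5), $\log f_t$ differs in $C^3$ from $\sum_{\tau=1}^t\log(1+\xi^*_\tau)$ by at most $C\sum_{\tau<t}\Delta_\tau$. This is $\tilde O(t^{1/2})$ by Lemma 2 and the Cauchy–Schwarz inequality.

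Consider any derivative of order at most three of $\sum_{\tau=1}^t(\log(1+\xi_\tau^*)-\lambda)$ at a fixed $\theta$. By (6) and Azuma's inequality, its absolute value exceeds $\sqrt t\log t$ with probability at most $Ce^{-c\log^2t}$. Take a union bound over a $(1/t)$-net of $\Theta$, apply the Borel–Cantelli lemma, and use the $C^4$ bound between the points of the net. This proves (9).

Lemma 3 gives $\mathsf a(\lambda)=0$ and $\mathsf x(\lambda)=0$. Hence $\alpha_t=\mathsf a(R_t)$, $X_t=\mathsf x(R_t)$ and $Y_t=\tilde O(1)$. By (7), (9) and Lemma 3,
$$
f_t\le Ct^d\exp\big(-ct\rho^4+\tilde O(t^{1/2})\,\rho\big).
$$
So the mass of $\{\rho>t^{-1/6+\epsilon}\}$ decays faster than any power of $t$. This gives the moment bound.

In the variable $z$, the function $\log(f_t^\beta/f_t^\beta(0))$ equals
$$
\beta\cdot z_S+Y_t\cdot T(z)-\tfrac12T(z)^\top KT(z)+\tilde O(t^{-1/4})\big(\rho(z)^3+\rho(z)^5\big).
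$$
On its whole domain it is also at most $\rho(z)+\tilde O(1)\rho(z)^2-c\rho(z)^4$. Both estimates are uniform in $z$ and in $|\beta|\le1$.

Fix a small $\epsilon>0$ and let $t$ be large. The set $\{\rho(z)\le t^\epsilon\}$ lies in the rescaled state space. On it, the ratio of the two unnormalized densities is within $t^{-1/4+6\epsilon}$ of one. Off it, both are at most $e^{-c\rho^4}$, so their weighted integrals decay faster than any power of $t$. Since $1/Z(Y_t,\beta)=\tilde O(1)$ by Lemma 4, normalizing proves the last claim. ∎

So far we know only that $\alpha_t=\tilde O(t^{1/2})$. A linear term of that size would move the belief far outside the window of width $t^{-1/4}$. The next lemma shows that the forecast errors pull it back.

**Lemma 6.** *We have $\alpha_t=\tilde O(t^{1/5})$.*

**Proof.** We first compute the increments of $\alpha_t$ and $X_t$. Below, $r_i,\eta_i,g_i,h_i,\zeta,\xi,\xi^*$ carry the time index $t+1$. By (3)–(5), in $C^3$,
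$$
\log(1+\xi)=\log(1+\xi^*)+\frac{L}{1+\xi^*}+O(\Delta_t^2),
$$
where
$$
L=\sum_iw_i\big[(r_i-1)(\nu_{i,t}-\nu^*_{i,t})-r_i\eta_i\nu^*_{i,t}\big].
$$
This function satisfies
$$
\|L\|_3\le C\Delta_t,\qquad L(0)=-\sum_iw_i\eta_i,\qquad \mathbb E_tL=-\sum_iw_i\,\mathbb E_t[\nu^*_{i,t}(r_i-1)\eta_i].
$$
By (8), the increment of $\alpha_t$ is $\mathsf a(L)+O(\Delta_t^2)$. The increment of $X_t$ is $\zeta+\mathsf x(L)-L(0)\zeta+O(\Delta_t^2)$. Replace the terms involving $L$ by their conditional means, which (8) determines. By Lemma 2 and Theorem 2(a), the accumulated error is $\tilde O(1)$. With $W_t=\sum_{\tau=1}^t\zeta_\tau$, we obtain
$$
\alpha_t=-\sum_{\tau<t}b_\tau+\tilde O(1),\qquad b_t=\sum_iw_i\,\mathbb E_t[g_i^S\eta_i], \tag{10}
$$
$$
X_t=W_t-\sum_{\tau<t}c_\tau+\tilde O(1),\qquad c_t=\sum_iw_i\,\mathbb E_t[(h_i-\zeta)\eta_i]. \tag{11}
$$

Put $\bar\theta_t=\int\theta_Sf_t$ and $\bar T_t=\int Tf_t$. Since $\eta_i=\int(r_i-1)\nu_{i,t}f_t$, equations (5) and (8) give
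$$
\eta_i=g_i^S\cdot\bar\theta_t+h_i\cdot\bar T_t+O\Big(\int(\rho^3+\Delta_t\rho)f_t\Big). \tag{12}
$$
Also $\delta_t\le C\int\rho f_t$. By Lemma 5, $\Delta_t$ and $b_t$ are therefore $\tilde O(t^{-1/6})$, and
$$
J_S^{-1}b_t=\bar\theta_t+\tilde O(t^{-1/3}).
$$

Suppose that $t$ is large and $|\alpha_t|\ge t^{1/5}$. Let $e=\alpha_t/|\alpha_t|$. The mean of $e\cdot\theta_S$ under $f_t^{be}$ increases with $b$, and $f_t$ corresponds to some $b\ge t^{-1/20}$. Lemmas 4 and 5, applied at $b=t^{-1/20}$, give
$$
e\cdot\bar\theta_t\ge t^{-1/4}\Big(ct^{-1/20}(1+|Y_t|)^{-C}-\tilde O(t^{-1/4})\Big)\ge t^{-0.31}.
$$
Since $0.31<1/3$, it follows that $\alpha_t^\top J_S^{-1}b_t\ge t^{-0.12}$.

Let $\alpha'_t=-\sum_{\tau<t}b_\tau$. By (10), $(\alpha_t'-\alpha_t)^\top J_S^{-1}b_t=\tilde O(t^{-1/6})$. So, after an almost surely finite time, $|\alpha'_t|\ge2t^{1/5}$ implies $\alpha_t'^\top J_S^{-1}b_t>0$. In such a period the quadratic form $\alpha_t'^\top J_S^{-1}\alpha'_t$ grows by at most $b_t^\top J_S^{-1}b_t\le C\delta_t^2$. Sum these increments from the last period in which this reasoning does not apply. Since $b_t$ is bounded, Lemma 2 shows that the form is $\tilde O(t^{2/5})$. The claim follows from (10). ∎

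One more matrix is needed to describe the law of $Y_t$. Put
$$
P=\sum_iw_i\,\mathbb E\,h_{i,t}g_{i,t}^{S\,\top},\qquad H=\sum_iw_i\,\mathbb E\,h_{i,t}h_{i,t}^\top,\qquad \Gamma=H-PJ_S^{-1}P^\top-K .
$$
The residuals $h_i'=h_i-PJ_S^{-1}g_i^S$ satisfy $\sum_iw_ih_i'=\zeta$ and $\sum_iw_i\mathbb E\,h_i'h_i'^\top=\Gamma+K$. The Cauchy–Schwarz inequality gives $K\preceq\bar w(\Gamma+K)$, that is, $\Gamma\succeq(1/\bar w-1)K$. So $\Gamma$ is positive semidefinite, and its range $\mathcal R$ contains that of $K$.

**Theorem 3.** *If Assumptions 1 and 2 hold, then for every agent $i$,*
$$
\int\big|\hat\mu_{i,t}(z)-q_{Y_t}(z)\big|\,dz\to0\quad\text{almost surely.}
$$
*Moreover, $Y_t$ converges in law to the unique invariant distribution on $\mathcal R$ of*
$$
d\mathsf Y=-\big(\tfrac12\mathsf Y+\Gamma\phi(\mathsf Y)\big)\,d\tau+K^{1/2}\,d\mathsf W, \tag{13}
$$
*where $\mathsf W$ is a standard Brownian motion in $\mathcal E$.*

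**Proof.** *The shape.* By Lemma 6, $f_t=f_t^\beta$ with $\beta=\tilde O(t^{-1/20})$. Differentiating $q_{y,\beta}$ in $\beta$ and using Lemmas 4 and 5, we get
$$
\int(1+\rho^j)\,|\hat f_t-q_{Y_t}|=\tilde O(t^{-1/20}).
$$
In particular,
$$
\int\rho^jf_t=\tilde O(t^{-j/4}),\qquad\Delta_t=\tilde O(t^{-1/4}),\qquad \bar T_t=t^{-1/2}\phi(Y_t)+\tilde O(t^{-11/20}). \tag{14}
$$
Since $|\nu_{i,t}-1|\le C(\rho+\Delta_t)$, we have $\int|\mu_{i,t}-f_t|=\tilde O(t^{-1/4})$. This proves the first claim.

*A closed recursion.* By (14), the error in (12) is $\tilde O(t^{-3/4})$. Let $P_t,H_t,K_t$ be defined as $P,H,K$, using the variables of time $t+1$ and $\mathbb E_t$ in place of $\mathbb E$. Substituting (12) into (10) and (11), and using (2), gives
$$
b_t=J_S\bar\theta_t+P_t^\top\bar T_t+\tilde O(t^{-3/4}),\qquad c_t=P_t\bar\theta_t+(H_t-K_t)\bar T_t+\tilde O(t^{-3/4}).
$$
The matrices $P_t,H_t,K_t$ are polynomials in $u_t$, so they are fading. The vectors $\bar\theta_t$ and $\bar T_t$ are $\tilde O(t^{-1/4})$. Their increments are $\tilde O(t^{-3/4})$, by (3), (14) and the bound $|\xi_{t+1}|\le C(\rho^2+\Delta_t)$.

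In sums up to time $t$ we may therefore replace the three matrices by their means, at a cost of $\tilde O(t^{1/4})$. To see this, apply (6), sum the telescoping term by parts, and apply Theorem 2(a) to the martingale term. The terms in $\bar\theta_\tau$ then cancel in the following combination:
$$
\sum_{\tau<t}\big(c_\tau-PJ_S^{-1}b_\tau\big)=\Gamma\sum_{\tau<t}\bar T_\tau+\tilde O(t^{1/4}).
$$
By (10) and Lemma 6, $\sum_{\tau<t}b_\tau=\tilde O(t^{1/5})$. Together with (11) and (14), this yields
$$
X_t=X_t'+\tilde O(t^{9/20}),\qquad X'_t=W_t-\sum_{1\le\tau<t}\tau^{-1/2}\,\Gamma\phi(Y_\tau)\in\mathcal R. \tag{15}
$$
Let $Y_t'=X_t'/\sqrt t$. Both $Y_t-Y_t'$ and, by Lemma 4, $\phi(Y_t)-\phi(Y_t')$ are $\tilde O(t^{-1/20})$. It suffices to find the limit law of $Y_t'$.

*Tightness.* On $\mathcal R$ use the norm $\|x\|^2=x^\top\Gamma^+x$, where $\Gamma^+$ is the pseudoinverse. The map $\Gamma\phi$ is monotone for the associated inner product. Let $\tau_M$ be the first time at which $|\phi(Y_t)-\phi(Y_t')|>M$ or $|\phi(Y_t)|>M\sqrt t$. Then $\mathbb P(\tau_M=\infty)\to1$ as $M\to\infty$. On $\{\tau_M>t\}$, the inequality $y\cdot\phi(y)\ge y\cdot\phi(0)$ gives
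$$
\mathbb E_t\|X'_{t+1}\|^2\le\|X_t'\|^2+C_Mt^{-1/2}\|X_t'\|+C_M\le\Big(1+\frac1{2t}\Big)\|X_t'\|^2+C_M'.
$$
By induction, $\mathbb E[\|X_t'\|^2;\,\tau_M\ge t]\le C_M''\,t$. Hence $(Y_t')$ is tight.

*The limit.* Fix $\epsilon\in(0,1)$. For a continuous path $p:[\epsilon,1]\to\mathcal R$, consider the equation
$$
x(u)=p(u)-\int_\epsilon^u s^{-1/2}\,\Gamma\phi\big(x(s)/\sqrt s\big)\,ds. \tag{16}
$$
Monotonicity gives
$$
\frac d{du}\|x-p\|^2\le-2u^{-1/2}(x-p)\cdot\phi(p/\sqrt u),
$$
so solutions are bounded in terms of $\sup|p|$. Since $\phi$ is locally Lipschitz, (16) has a unique solution, and $\Phi_\epsilon(p)=x(1)$ is continuous in $p$ by Gronwall's inequality. By monotonicity again, adding a constant $x_0$ to $p$ changes $\Phi_\epsilon(p)$ by at most $\|x_0\|$.

Interpolate $X'$ and $W$ linearly. By (15) and Lemma 4, the path $x(u)=X'_{ut}/\sqrt t$ solves (16) with
$$
p(u)=\frac{X'_{\epsilon t}}{\sqrt t}+\frac{W_{ut}-W_{\epsilon t}}{\sqrt t}+o(1),
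$$
uniformly in $u$ and almost surely. Theorem 2(b) now shows that $Y_t'$ lies within $\sqrt\epsilon\,\|Y'_{\epsilon t}\|$ of a variable converging in law to $\Phi_\epsilon(K^{1/2}(\mathsf W-\mathsf W_\epsilon))$. Substitute $\mathsf Y=x/\sqrt u$ and $\tau=\log(u/\epsilon)$. The limit is then the solution of (13) started at $0$ and evaluated at time $\log(1/\epsilon)$.

By monotonicity, the distance between two solutions of (13) with the same noise shrinks at least by the factor $e^{-\tau/2}$. By Itô's formula their second moments stay bounded. The dynamics is therefore a contraction in the quadratic Wasserstein distance, and it converges to a unique invariant law. Let $t\to\infty$ and then $\epsilon\to0$. Tightness makes $\sqrt\epsilon\,\|Y'_{\epsilon t}\|$ negligible, and the second claim follows. ∎

If $V$ is nonsingular, then $T(z)=z$ and $q_y$ is Gaussian. Otherwise, by Lemma 3, no $q_y$ is Gaussian.

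In Example 1 we have $u_{1,t}=-u_{2,t}=\sigma_t/2$, and $h_{i,t+1}=(\sigma_{t+1},\sigma_t\sigma_{t+1}/2)$ for both agents. Hence $P=0$ and $\Gamma=K=\operatorname{diag}(\frac14,\frac1{16})$. The limiting shape is
$$
q_y(z)\propto\exp\Big(y_1z_F-\frac{z_F^2}8+y_2z_S^2-\frac{z_S^4}{32}\Big).
$$
Here (13) is a gradient diffusion. The limit law of $Y_t$ has density proportional to $\exp(-2y_1^2-8y_2^2)/Z(y)^2$.

We can now determine the horizon.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $I_i\ne0$. If $\ker V\subseteq\ker I_i$, then agent $i$ has horizon $t$. Otherwise he has horizon $\sqrt t$.*

**Proof.** The inclusion holds exactly when $g_i^S\equiv0$. Let $N_t$ be the claimed horizon, and put $\theta_t(z)=(t^{-1/2}z_F,t^{-1/4}z_S)$. By Taylor's formula,
$$
\sqrt{N_t}\,\big(\ell_i(s|\theta_t(z))-\ell_i(s|0)\big)\to\pi_s(z).
$$
Here $\pi_s(z)=\mathsf x(\ell_i(s|\cdot))\cdot T(z)$ in the first case, and $\pi_s(z)=\mathsf a(\ell_i(s|\cdot))\cdot z_S$ in the second. In both cases we can fix a signal $s$ for which the polynomial $\pi_s$ is not identically zero. It is then nonzero almost everywhere.

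For $y$ in a compact set, the densities $q_y$ have a common integrable bound. So Theorem 3 implies that, for uniformly bounded deterministic functions $G_t$ converging pointwise to $G$,
$$
\int G_t\,\hat\mu_{i,t}-\int G\,q_{Y_t}\to0\quad\text{in probability.} \tag{17}
$$

Suppose that $k_t/N_t\to0$. Let $G_t(z)$ be the total variation distance between the laws of $k_t$ signals of agent $i$ under $\theta_t(z)$ and under $0$. By Pinsker's inequality,
$$
G_t(z)\le C\sqrt{k_t}\,\max_{s'}\big|\ell_i(s'|\theta_t(z))-\ell_i(s'|0)\big|\to0 .
$$
By convexity $D_{i,t}(k_t)\le\int G_t\hat\mu_{i,t}$, which tends to zero by (17).

Otherwise, pass to a subsequence along which $k_t/N_t\to\kappa\in(0,\infty]$. Fix $M>0$, and consider the event that the frequency of $s$ among the next $k_t$ signals is within $M/\sqrt{k_t}$ of $\ell_i(s|0)$. Let $U$ be a centered normal variable with variance $\ell_i(s|0)(1-\ell_i(s|0))>0$. The true probability of the event tends to $\mathbb P(|U|\le M)$. For almost every $z$, its probability under $\theta_t(z)$ tends to $\mathbb P(|U+\sqrt\kappa\,\pi_s(z)|\le M)$. This limit is strictly smaller, and it is zero if $\kappa=\infty$.

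By (17), $D_{i,t}(k_t)$ is at least a strictly positive continuous function of $Y_t$, up to an error that vanishes in probability. Since $(Y_t)$ is tight, $D_{i,t}(k_t)$ does not tend to zero in probability. If $k_t/N_t\to\infty$, the lower bound is $\mathbb P(|U|\le M)$ along the whole sequence, and we let $M\to\infty$. ∎

The first half of the proof also shows that an agent with $I_i=0$ forecasts correctly whenever $k_t/t\to0$.

In several cases the criterion does not depend on the network. Call the agents *agnostic* if the state is the list of marginals $(\ell_1,\dots,\ell_n)$ itself, every $|S_i|\ge2$, and $\Theta$ contains all lists near the true one.

**Corollary 5.** *Under Assumptions 1 and 2, the following hold for every network.*

*(a) If every signal profile has positive probability under $\theta^*$, then every agent with $I_i\ne0$ has horizon $t$.*

*(b) If at most $d$ profiles have positive probability under $\theta^*$, then some agent has horizon $\sqrt t$.*

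*(c) If the agents are agnostic, then agent $i$ has horizon $\sqrt t$ exactly when there are real functions $\chi_1,\dots,\chi_n$, with $\chi_i$ nonconstant, such that*
$$
\chi_i(\omega_{i,t})=\sum_{j\ne i}\chi_j(\omega_{j,t})\quad\text{almost surely.}
$$
*Otherwise he has horizon $t$.*

**Proof.** A vector $x$ lies in $\ker V$ exactly when $\sum_jw_j\,g_j(s_j)\cdot x=0$ for every profile $s$ of positive probability.

In case (a), each summand must be constant in $s_j$, and hence zero because scores have mean zero. So $x=0$ by Assumption 2.

In case (b), a centered vector with at most $d$ values has singular covariance. The kernels of the $I_i$ have trivial intersection, so one of them does not contain $\ker V$.

In case (c), a direction is a list $x=(x_1,\dots,x_n)$ of vectors with zero sum, and $g_j(s)\cdot x=x_j(s)/\ell_j(s|\theta^*)$. So $(w_jg_j\cdot x)_j$ ranges over all lists of centered functions of the individual signals. After centering the $\chi_j$ and adjusting signs, the stated condition says that some $x\in\ker V$ lies outside $\ker I_i$.

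Theorem 4 now gives all three claims. ∎

For two agnostic agents, the condition in (c) says that some event of probability strictly between zero and one can be read off from either agent's signal. Their horizon is $\sqrt t$ if there is such a public event, and $t$ if there is none.

## 4. Conclusion and Future Direction

Under linear averaging of beliefs, an agent with nonzero Fisher information has horizon $t$ or $\sqrt t$. Dependence among signals, which plays no role for forecasts of fixed length, decides which. In the directions where the agents' scores cancel, beliefs contract at rate $t^{-1/4}$ and take the random quartic shape of Theorem 3. Communication can therefore leave agents worse at long-range prediction, by an unbounded factor, than they would be alone.

Our proofs use finite signal sets and smooth positive priors, and they give only a lower bound on the horizon of an agent with zero Fisher information. Also, by Corollary 5(a), the short horizon requires an exact relation among the signals. When a public signal is observed with a little private noise, we expect the quartic regime to persist for a long time before giving way to the Gaussian one. We have not proved this, and describing that transition is a natural next step.
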